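# Learning Bayesian Networks without the Ordering: A Statistical Query Lower Bound at Constant In-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian Bayesian network with $p$ nodes and constant in-degree can be estimated efficiently at the rate $p/n$, up to a logarithm, when the variable ordering is known. We prove that statistical query algorithms lose a polynomial factor when it is not. For an absolute (large) constant in-degree and a condition number polynomial in $p$, an algorithm making $p^{o(\log\log p)}$ queries needs effective sample size $p^{1+c}$, $c>0$, to learn the distribution to a small constant total variation distance. When $n$ is a sufficiently large polynomial in $p$, its squared error exceeds $p^{1.1}/n$. The bounds are unconditional and allow any output distribution. The proof has two parts: (1) a network whose ordering conceals a permutation of a dense inverse covariance matrix; and (2) a hard choice of that matrix, obtained from fast matrix multiplication. For general covariance estimators, we give a reduction from a testing problem on which polynomials of degree up to a constant multiple of $\log\log p$ fail.

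## 1 Introduction

Bayesian networks (BNs) describe a joint distribution through a directed acyclic graph (DAG). In the Gaussian case, a topological ordering reduces estimation to a sequence of sparse regressions. Order-based methods therefore treat the ordering as a parameter, and either search for it [2], [3] or relax the search [1], [4].

Dallakyan and Pourahmadi [1] relax the permutation matrices to the Birkhoff polytope. They prove a squared error rate of $(e+p)\log p/n$ for a DAG with $e$ edges when the ordering is given, and leave the case of an unknown ordering open. The question behind their method is whether an efficient procedure can dispense with the ordering and keep the rate.

With unlimited computation the ordering is not needed [5]. Finding a sparse DAG is NP-hard in general [6], [7], but this does not prevent estimating the distribution by other means. Efficient methods are known for a given DAG [8], for trees [9], and under equal noise variances [10], [11]. If both the in-degree and the condition number are bounded, the inverse covariance matrix has $O(p)$ non-zero entries and the $\ell_1$-penalized likelihood attains $p\log p/n$ with no ordering [12].

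We study constant in-degree with polynomial condition number. Given the ordering, poor conditioning is harmless, since all parent sets can be enumerated. We show that without the ordering it leads to a polynomial loss in the statistical query (SQ) model [13]. Our contributions are as follows.

First, we construct networks of constant in-degree in which a sub-vector has a permuted copy of a prescribed dense inverse covariance matrix. The other variables carry almost no further information about the permutation (Theorem 1). Second, we use this construction to prove an SQ lower bound of $p^{1.1}/n$, against an SQ upper bound of $O(p/n)$ for a known ordering (Theorem 2 and Proposition 1). Third, we show that any covariance estimator which beats the lower bound solves a testing problem that is hard for low-degree polynomials (Theorem 3). We know of no published polynomial separation between known and unknown orderings at constant in-degree. We do not derive hardness for all polynomial-time algorithms from a standard conjecture.

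Several ingredients are classical. We use rearrangeable switching networks [15], additive secret sharing with large masks, and the sampling of a Gaussian by perturbed least squares [16]. Cancellation among correlated features is a known obstacle in sparse regression [14]. Here the cancellation comes from the Coppersmith–Winograd bound [17].

Section 2 gives background and the known-order rate. Section 3 constructs the network, and Section 4 the hard matrices. Section 5 states the lower bounds, and Section 6 concludes. All proofs are in the Supplementary.

## 2 Bayesian Networks

### 2.1 Gaussian BN and Structural Equation Models

A Gaussian BN is the law of a solution to the structural equation model (SEM)
$$X_j=\sum_{i\in\Pi_j}\beta_{ji}X_i+\varepsilon_j,\qquad j=1,\dots,p,$$
where the parent sets $\Pi_j$ define a DAG and the $\varepsilon_j\sim N(0,\omega_j^2)$ are independent with $\omega_j>0$. In a topological ordering, $\Sigma^{-1}=L^tL$, where $L$ is lower triangular and $LX$ is the standardized noise.

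Let $\mathcal C(p,d,\kappa)$ be the set of these laws with $|\Pi_j|\le d$ for all $j$ and with the eigenvalues of $\Sigma$ in $[1/\kappa,\kappa]$.

We measure error in total variation (TV). Since $\mathrm{KL}\ge2\,\mathrm{TV}^2$, our lower bounds also apply to the excess negative log-likelihood. By [18, Theorem 1.1], if $\lambda_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$ and $u=\min\{1,(\sum_i\lambda_i^2)^{1/2}\}$, then
$$u/100\le \mathrm{TV}\big(N(0,\Sigma_1),N(0,\Sigma_2)\big)\le 3u/2. \tag{1}$$
We write $\|\cdot\|$ for the operator norm and $\|Y\|_\ell=(\mathbb E|Y|^\ell)^{1/\ell}$.

### 2.2 Statistical Queries

An SQ algorithm accesses $P$ through the oracle $\mathrm{VSTAT}(n)$ [13]. A query is a measurable function $g:\mathbb R^p\to[0,1]$. With $\mu=\mathbb E_Pg$, the oracle may return any number within
$$\max\big\{1/n,\sqrt{\mu(1-\mu)/n}\big\}$$
of $\mu$. This is the accuracy of an average of $n$ observations. Queries may be adaptive and randomized, and computation between queries is unrestricted.

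The following benchmark uses standard arguments.

**Proposition 1.** *For each $d$ there is $C$ such that the following hold for $P\in\mathcal C(p,d,\kappa)$, $p\ge2$ and $n\ge C\log p$.*

*a. Given a topological ordering, $(p\kappa n)^C$ queries to $\mathrm{VSTAT}(n)$ yield $\hat P$ with $\mathrm{KL}(P\|\hat P)\le Cp/n$.*

*b. Given a topological ordering and $n$ observations, a polynomial-time estimator has $\mathrm{KL}(P\|\hat P)\le Cp\log p/n$ with probability at least $0.9$.*

*c. Without the ordering, exhaustive search on $n$ observations gives $\mathrm{TV}(P,\hat P)^2\le Cp\log p/n$ with probability at least $0.8$.*

## 3 Hiding a Permutation in the Ordering

### 3.1 A Product Dictionary

Fix $f_1,\dots,f_K\in\mathbb R^q$, with $q\ge2$, the first $q$ of which are the standard basis. Let $m\ge1$, let $U$ be a power of two, and put
$$\mathcal X=\mathbb R^U\otimes(\mathbb R^q)^{\otimes m}.$$
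We view $\mathcal X$ as $U$ *registers*, each with $m$ *positions*. A *label* is an element $\alpha=(i,a_1,\dots,a_m)$ of $\mathcal A=[U]\times[K]^m$, and $N=|\mathcal A|$. Let $F$ be the matrix with rows
$$f_\alpha=e_i\otimes f_{a_1}\otimes\cdots\otimes f_{a_m}.$$

A label is *basic* if all its letters $a_t$ are at most $q$. The basic coordinates of $Fx$ are those of $x$, and we list them first. For any other label, let $t$ be the first position with $a_t>q$. Then
$$f_\alpha=\sum_{c\le q}f_{a_t}(c)\,f_{\alpha[t\to c]},$$
where $\alpha[t\to c]$ has $a_t$ replaced by $c$.

Define the $N\times N$ matrix $M$ by $(Mv)_\alpha=v_\alpha$ for basic $\alpha$, and $(Mv)_\alpha=v_\alpha-\sum_cf_{a_t}(c)v_{\alpha[t\to c]}$ otherwise. Thus $MFx=(x,0)$. If labels are sorted by their number of letters exceeding $q$, then $M$ is unit lower triangular. Moreover, $I-M$ has bounded absolute row sums and $(I-M)^{m+1}=0$. Hence $\|M\|$ and $\|M^{-1}\|$ are $N^{O(1)}$.

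For $0<\delta\le1/2$, let $H=\mathrm{diag}(I,\delta^{-1}I)M$, where the first block corresponds to the basic labels. Then
$$HFx=(x,0),\qquad H^{-1}(x,\zeta)=Fx+\delta M^{-1}(0,\zeta). \tag{2}$$

### 3.2 Routing

Let $\mathbb G$ be the group generated by permutations of the registers, permutations of the positions within any one register, and sign changes of any one register. Each element acts on $\mathcal X$ by an orthogonal matrix $G$, and on $\mathbb R^{\mathcal A}$ by a signed permutation matrix $\tilde G$. These satisfy
$$FG=\tilde GF. \tag{3}$$

The next lemma splits $G$ into a bounded number of steps. A step has very many possible values, but each single label has few possible destinations.

**Lemma 1.** *For $0<\epsilon\le1$ there are $J=J(\epsilon)\ge2$ and sets $\mathcal E_1,\dots,\mathcal E_J\subset\mathcal A\times\mathcal A\times\{\pm1\}$, each of size at most $4K^2N^{1+\epsilon}$, with the following property. Every $G\in\mathbb G$ factors as $G_J\cdots G_1$, with $G_j\in\mathbb G$, so that $(\alpha',\alpha,\sigma)\in\mathcal E_j$ whenever $(\tilde G_j)_{\alpha'\alpha}=\sigma\ne0$.*

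### 3.3 The Network

Let $V$ be a matrix with $N$ columns and put $\Gamma=(VF)^t$. We assume:

- **A1** *Sparsity:* $V$ has at most $2N$ rows. Each has at most two non-zero entries, which lie in $[-1,1]$.
- **A2** *Contraction:* $\|\Gamma\|^2\le1/2$.

Our aim is to generate
$$x\sim N\big(0,(I+G\Gamma\Gamma^tG^t)^{-1}\big). \tag{4}$$
Put $W=\Gamma(I+\Gamma^t\Gamma)^{-1}$. For independent standard normal vectors $r$ and $\zeta$, consider
$$h=\Gamma^tG^tr+\zeta,\qquad x=r-GWh. \tag{5}$$
Here $x=r-\mathbb E[r\mid h]$. So $x$ has law (4) and is independent of $h$, whose law $N(0,I+\Gamma^t\Gamma)$ does not involve $G$. A direct implementation of (5) would expose $G$, because all nodes of a BN are observed. We will therefore store $r$ only as a sum of masked terms, placed among decoys.

We also need a fixed circuit for $-FWh$. Start at $v=0$, iterate $v\leftarrow\Gamma(h-\Gamma^tv)$ for $\lceil2\log_2(1/\delta)\rceil$ rounds, and output $-Fv$. Products with $F$ and $F^t$ are computed by substitution in $M$ and $M^t$. This takes $O(N\log(1/\delta))$ linear gates, each with at most two inputs and bounded coefficients. The *noisy circuit* adds independent $N(0,\delta^4)$ noise at every gate.

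The two algorithms below generate the same list of variables: $\xi_1,\dots,\xi_J\in\mathbb R^{\mathcal A}$, the vector $h$, all gates (including the output $\xi_0$), and one variable $Z_j(e)$ for each $e\in\mathcal E_j$. The noises $z_j,r,\zeta,\zeta_0,\nu,\nu_j$ are independent and standard normal, with a fresh $\nu$ at each use.

> **Algorithm 1. Extension of $x$, without knowledge of $G$**
>
> 1. Set $\xi_J=H^{-1}(x,\zeta_0)$.
> 2. For $1\le j<J$, set $\xi_j=\delta^{-j}H^{-1}z_j$.
> 3. Draw $h\sim N(0,I+\Gamma^t\Gamma)$ independently.
> 4. Run the noisy circuit on $h$, with output $\xi_0$.
> 5. For all $j$ and $e=(\alpha',\alpha,\sigma)\in\mathcal E_j$, set $Z_j(e)=\xi_j(\alpha')-\sigma\xi_{j-1}(\alpha)+\delta^2\nu$.

Let $P_G^*$ be the law of the output when $x$ has law (4). The vector $x$ is the basic part of $\xi_J$.

Now fix a factorization of $G$ from Lemma 1. Let $D_j(\alpha')$ denote the variable $Z_j(\alpha',\alpha,\sigma)$ for which $(\tilde G_j)_{\alpha'\alpha}=\sigma$. The other $Z_j(e)$ are the decoys. Write
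$$\rho=D_J+\sum_{j<J}\tilde G_J\cdots\tilde G_{j+1}D_j. \tag{6}$$
Each coordinate of $\rho$ is a signed sum of $J$ nodes, and is not itself a node.

> **Algorithm 2. The SEM associated with $G$**
>
> 1. For $1\le j<J$, generate $D_j$ from $HD_j=\delta^{-j}z_j$.
> 2. Generate $D_J$ from $H\rho=(r,\zeta_0)$.
> 3. Set $h=V\tilde G^t\rho+\zeta$.
> 4. Run the noisy circuit on $h$, with output $\xi_0$.
> 5. For $j=1,\dots,J$, set $\xi_j=D_j+\tilde G_j\xi_{j-1}+\delta^2\nu_j$.
> 6. Generate the decoys as in line 5 of Algorithm 1.

Let $P_G$ be the resulting law.

**Theorem 1.** *There are $d$ and $C$, depending only on $f_1,\dots,f_K$ and $\epsilon$, such that under A1–A2 the number of variables is $p_0\le CN^{1+\epsilon}\log(1/\delta)$, and for every $G\in\mathbb G$,*
$$P_G\in\mathcal C\big(p_0,d,(p_0/\delta)^C\big),\qquad \mathrm{TV}(P_G,P_G^*)\le p_0^C\delta .$$

## 4 A Hard Family from Matrix Multiplication

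We now choose $V$ so that $\Gamma\Gamma^t$ has many more non-zero entries than $V$ has rows.

Let $q=b^2$ and identify $[q]$ with $[b]^2$. The matrix multiplication tensor $\tau\in(\mathbb R^q)^{\otimes3}$ equals one at the triples $((i,j),(j,l),(l,i))$ and zero elsewhere. Its exponent is below $2.376$ [17]. Hence, for all large $b$,
$$\tau=\sum_{a=1}^Ru_a^1\otimes u_a^2\otimes u_a^3,\qquad q\le R\le b^{2.38}. \tag{7}$$

Form the dictionary from the standard basis, the $3R$ vectors in (7), and $q$ further vectors chosen so that $\sum_af_af_a^t=\gamma I$ for some $\gamma\ge1$. Append zero vectors to make $K$ a power of two. Then $R\le K\le10R$ and $F^tF=\gamma^mI$. Since $2.38\times2.51<6$, we may fix $b$, once and for all, so that
$$b^6\ge2K^{2.51}. \tag{8}$$

Take $m=3k$ and divide the positions into three types of $k$ positions each. Define a $q^m\times q^m$ matrix by
$$T(v,w)=\prod_{t=1}^k\tau(v^1_t,v^2_t,w^3_t)\,\tau(w^1_t,w^2_t,v^3_t).$$
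It has $b^{6k}$ entries equal to one, and the rest are zero. By (7), it is a sum of only $R^{2k}$ outer products of dictionary vectors.

Let $\mathbf T$ be obtained from $T$ by applying independent uniform permutations to the positions of each type, separately for rows and columns. Let $\ell$ be the largest even integer with $b^{6\ell}\le k$, and put $\Lambda=4^{k/\ell}$. Thus $\ell=\Theta(\log k)$ and $\Lambda=e^{o(k)}$.

**Lemma 2.** *For large $k$, an independent copy $\mathbf T'$, and any fixed matrix $A$,*
$$\|\langle\mathbf T,\mathbf T'\rangle\|_\ell\le\Lambda,\qquad\|\langle A,\mathbf T\rangle\|_\ell\le\sqrt\Lambda\,\|A\|_F .$$

Fix an integer $\beta\ge1$, and set
$$s=K^k,\qquad B=s^\beta,\qquad U=4Bs,\qquad N=4s^{\beta+4}.$$
Call half of the registers left and half right. Choose $B$ disjoint *blocks*, each with $s$ left and $s$ right registers. Let $E$ be the symmetric matrix with $E_{ij}=T$ whenever $i$ is a left and $j$ a right register of the same block. Apart from these submatrices and their transposes, $E$ is zero. Write $E_G=GEG^t$.

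For sample size $n$, set $\eta^2=2^{-k}/n$. By (8),
$$n\eta^2\|E\|_F^2=2Bs^2(b^6/2)^k\ge2s^{\beta+4.51}. \tag{9}$$
This exceeds $N$ by a polynomial factor, which is the source of the gap. With the schoolbook rank $R=b^3$ there would be no such factor.

There is an absolute constant $C_1$, independent of $\beta$, such that $n\ge s^{C_1}$ implies
$$5\eta s^4\le\gamma^{-m},\qquad \eta s^8=o(1)\quad(k\to\infty). \tag{10}$$

**Lemma 3.** *If $n\ge s^{C_1}$, there is $V$ satisfying A1–A2 with $I+\Gamma\Gamma^t=\frac54(I+\eta E)$.*

Consequently, under $P_G^*$ the vector $y=\sqrt{5/4}\,x$ has inverse covariance matrix $I+\eta E_G$.

## 5 Statistical Properties

We can now state the main result.

**Theorem 2.** *There are absolute constants $d$, $C_0\ge2$ and $c_0,c_1>0$ with the following property. For every $A\ge C_0$ there is $A'$ such that, for all large $p$, the following hold for any algorithm that makes at most $p^{c_1\log\log p}$ queries to $\mathrm{VSTAT}(n)$ and outputs a distribution $\hat P$.*

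*a. If $p^{C_0}\le n\le p^A$, then for some $P\in\mathcal C(p,d,p^{A'})$ and some valid oracle, with probability at least $0.9$,*
$$\mathrm{TV}(P,\hat P)^2>p^{1.1}/n.$$

*b. If $n\le p^{1+c_0}$, then for some $P\in\mathcal C(p,d,p^{A'})$ and some valid oracle, with probability at least $0.9$,*
$$\mathrm{TV}(P,\hat P)>1/300.$$

On the same class and with the same oracle, Proposition 1(a) gives squared error $O(p/n)$ from polynomially many queries once the ordering is supplied. The loss is therefore due to the ordering alone.

SQ lower bounds can overstate the sample size needed by spectral methods [19]. For this reason we also examine the family with actual observations.

In case (a), take the parameters from the proof of Theorem 2(a). In case (b), take those from the proof of Theorem 2(b), with $n=\lfloor p^{1+c_0}\rfloor$. The *planted block problem* has $(B+1)s$ left registers, as many right registers, and $2n$ observations. Under $H_0$ the observations are standard normal. Under $H_1$ their inverse covariance matrix is $I+\eta E_\theta$. Here $E_\theta$ is a single block placed on uniformly chosen registers, each with an independent uniform sign and type-preserving permutation of positions.

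**Theorem 3.** *In either case, as $p\to\infty$:*

*i. Every polynomial $g$ of degree at most $\ell=\Theta(\log\log p)$ in the observations satisfies $|\mathbb E_{H_1}g-\mathbb E_{H_0}g|\le o(1)\sqrt{\mathrm{Var}_{H_0}g}$.*

*ii. Suppose that, for every $P\in\mathcal C(p,d,p^{A'})$, an estimator $\hat P=N(0,\hat\Sigma)$ based on $n$ observations violates the corresponding inequality of Theorem 2 with probability at least $0.9$. Then one call to it and polynomial additional time solve the planted block problem with total error $0.1+o(1)$.*

## 6 Conclusion

For SQ algorithms, an unknown ordering costs a polynomial factor even at constant in-degree. In particular, no relaxation of the order search can attain the known-order rate on $\mathcal C(p,d,p^{A'})$ using only the accuracy of polynomially many bounded empirical averages.

The result has three limitations. The in-degree $d$ is a very large constant. The condition number is polynomial, and the result would be false if it were bounded. Finally, our family is only mildly super-polynomially hard, since the position permutations of two registers can be enumerated in time $p^{O(\log\log p)}$.

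It remains open whether the gap occurs at in-degree two, what the optimal exponent is, and whether the gap follows from a standard average-case conjecture.

## Supplementary: Proofs

### Proof of Proposition 1

Suppose that for each $I\subset[p]$ with $|I|\le2d+1$ we have an estimate with
$$(1-t)\Sigma_{II}\preceq\tilde\Sigma_I\preceq(1+t)\Sigma_{II}, \tag{11}$$
where $t$ is small. Then the correlation between any two linear functions of $X_I$ is known to within $O(t)$.

For a node $j$ and a set $S$ of at most $d$ predecessors, let $e_S$ be the fitted residual of $X_j$ on $X_S$. Score $S$ by the largest estimated multiple correlation of $e_S$ with $X_{S\cup S'}$, over sets $S'$ of at most $d$ predecessors. Choose $S$ with the smallest score.

The set $\Pi_j$ has score $O(t)$, so the chosen set does too. Now $e_S-\varepsilon_j$ is a linear function of $X_{S\cup\Pi_j}$, which is independent of $\varepsilon_j$. Hence $\omega_j^2=(1-O(t^2))\mathrm{Var}(e_S)$. The fitted variance is $\hat\omega_j^2=(1+O(t))\mathrm{Var}(e_S)$. The contribution of node $j$ to the KL divergence is therefore
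$$\tfrac12\Big[\log\frac{\hat\omega_j^2}{\omega_j^2}+\frac{\mathrm{Var}(e_S)}{\hat\omega_j^2}-1\Big]=O(t^2).$$

**(a):** For a unit vector $v$, query $1\{|v^tX|\le u\}$ for $u$ on a geometric grid of ratio $1+n^{-1/2}$. Locating the median determines $v^t\Sigma v$ with relative error $O(n^{-1/2})$. Do this on a $(\kappa^2n)^{-1}$-net of the unit sphere of each $\mathbb R^I$. Any matrix with spectrum in $[1/\kappa,\kappa]$ that matches these values to that accuracy satisfies (11) with $t=O(n^{-1/2})$.

**(b):** By Gaussian concentration and a union bound, the sample covariance satisfies (11) with $t=O(\sqrt{\log p/n})$, with probability at least $0.9$.

**(c):** Apply (b) to half of the data for each ordering. Minimum distance selection on the other half has TV error at most three times that of the best candidate, plus $O(\sqrt{\log(p!)/n})$, with probability at least $0.9$ [21, Chapter 6]. ∎

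### Proof of Lemma 1

Put $J_0=\lceil2/\epsilon\rceil$. Split the bits of the register index into $J_0$ nearly equal groups, and do the same with the $m$ positions.

For register permutations we use the Slepian–Duguid argument [15]. Let $\phi$ permute $S\times S'$. For each $z$, join the second coordinate of $z$ to that of $\phi(z)$. This gives an $|S|$-regular bipartite multigraph, which by König's theorem has a proper edge coloring by $S$. Then $\phi$ is the product of three permutations:

1. change the first coordinate to the color;
2. change the second coordinate to its final value;
3. change the first coordinate to its final value.

Recursing on the middle step gives $2J_0-1$ steps, each changing one prescribed group of bits.

For position permutations, visit the pairs of groups $g<g'$ lexicographically. Exchange the letters in $g'$ that are destined for $g$ with letters in $g$ that are not. Afterwards each letter is in its final group, and $J_0$ more steps arrange the groups internally. All registers follow this schedule simultaneously. One last step applies the signs.

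Let $\mathcal E_j$ contain all triples whose two labels differ only in the groups used at step $j$. Each $\alpha$ has at most $\max\{2U^{1/J_0},K^{2m/J_0+2}\}\le2K^2N^\epsilon$ partners, and there are two signs. ∎

### Proof of Theorem 1

The bound on $p_0$ follows from Lemma 1 and the size of the circuit.

*In-degree.* The matrix $H$ is triangular with at most $q$ off-diagonal entries per row, so line 1 of Algorithm 2 is an SEM of in-degree at most $q$. By (6), row $\alpha$ of line 2 determines $D_J(\alpha)$ from fresh noise and fewer than $(q+1)J$ earlier nodes. Line 3 uses at most $2J$ parents by A1, and lines 4–6 use at most two. Every node has its own noise of positive variance. Thus $d=(q+1)J$ suffices.

*Expansions.* Write $O^*(a)$ for a linear function of the standardized noise vector of Algorithm 2 whose operator norm is at most $p_0^{O(1)}a$. By (2) and (3), for any element of $\mathbb G$,
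$$H\tilde GH^{-1}(x,\zeta)=(Gx,0)+\delta H\tilde GM^{-1}(0,\zeta).$$
Since $\delta\|H\|\le\|M\|$, this gives
$$\|H\tilde GH^{-1}\|\le N^{O(1)}\quad\text{uniformly in }\delta. \tag{12}$$

Line 2 gives $\rho=Fr+O^*(\delta)$. Hence
$$h=\Gamma^tG^tr+\zeta+O^*(\delta). \tag{13}$$

By A2, the iteration in the circuit contracts by a factor of at least two, and its fixed point is $Wh$. A unit perturbation at one gate changes the result of its round by at most $N^{O(1)}$, and later rounds contract this change. So all gates are $O^*(1)$, and
$$\xi_0=-FWh+O^*(\delta^2). \tag{14}$$
In particular, $H\xi_0=O^*(1)$.

Line 5, (12) and induction on $j$ now give
$$\delta^jH\xi_j=z_j+O^*(\delta),\qquad1\le j<J. \tag{15}$$
On the other hand, unrolling line 5 and using (6), (14) and (3) gives
$$\xi_J=\rho+\tilde G\xi_0+O^*(\delta^2)=\rho-FGWh+O^*(\delta^2).$$
Therefore
$$H\xi_J=(r-GWh,\ \zeta_0)+O^*(\delta). \tag{16}$$

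All variables are $O^*(\delta^{-J})$, and the entries of the Cholesky factor $L$ are $O(\delta^{-2})$. This proves the eigenvalue bounds.

*Comparison.* Let $x$ be the basic part of $\xi_J$. Under $P_G^*$, the following invertible linear image of the variables is standard normal:

1. $(I+G\Gamma\Gamma^tG^t)^{1/2}x$ and $(I+\Gamma^t\Gamma)^{-1/2}h$;
2. the non-basic part of $H\xi_J$;
3. $\delta^jH\xi_j$ for $1\le j<J$;
4. the gate residuals, divided by $\delta^2$;
5. all residuals $Z_j(e)-\xi_j(\alpha')+\sigma\xi_{j-1}(\alpha)$, divided by $\delta^2$.

Evaluate this list under $P_G$. By (5), (13) and (16), item 1 is an orthogonal transformation of $(r,\zeta)$ plus $O^*(\delta)$. By (16) and (15), items 2 and 3 are $\zeta_0$ and the $z_j$, plus $O^*(\delta)$. Item 4 is exactly the gate noise. Item 5 consists exactly of the vectors $-\nu_j$ and the decoy noise.

The whole list is thus an orthogonal transformation of the noise vector, plus $O^*(\delta)$. Now (1) gives the TV bound. ∎

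### Proof of Lemma 2

Each position carries two digits in $[b]$, so an entry of $T$ is indexed by twelve groups of $k$ digits. The entry is one exactly when the digits agree along six perfect matchings, which join six disjoint pairs of groups. In $\mathbf T$, each matching is marginally uniform.

Two matchings together force the digits to be constant on each cycle of their union. Hence
$$\langle\mathbf T,\mathbf T'\rangle=b^{Y_1+\dots+Y_6},$$
where each $Y_i$ is distributed as the number of cycles of a uniform permutation of $[k]$. With $t=b^{6\ell}\le k$, Hölder's inequality gives
$$\mathbb E\langle\mathbf T,\mathbf T'\rangle^\ell\le\mathbb E\,t^{Y_1}=\binom{t+k-1}{k}\le4^k=\Lambda^\ell .$$
Since $\ell$ is even, the second claim follows from
$$\mathbb E\langle A,\mathbf T\rangle^\ell=\langle A^{\otimes\ell},\mathbb E\mathbf T^{\otimes\ell}\rangle\le\|A\|_F^\ell\big(\mathbb E\langle\mathbf T,\mathbf T'\rangle^\ell\big)^{1/2}.\qquad∎$$

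### Proof of Lemma 3

By (7), $E=\sum(f_\alpha f_{\alpha'}^t+f_{\alpha'}f_\alpha^t)$ over a list of $Bs^2R^{2k}\le N/4$ pairs of distinct labels. A label $\alpha$ occurs in $d_\alpha\le s^4$ pairs.

Put $\eta'=5\eta/4$ and $\lambda=\gamma^{-m}/4$. Give $V$ a row $\sqrt{\eta'}(e_\alpha+e_{\alpha'})$ for each pair, and a row $\sqrt{\lambda-\eta'd_\alpha}\,e_\alpha$ for each label. The square roots are real by (10), and A1 holds. Then
$$\Gamma\Gamma^t=\lambda F^tF+\eta'E=I/4+\eta'E.$$
The absolute row sums of $V^tV$ are at most $2\lambda$, so $\|\Gamma\|^2\le2\lambda\gamma^m=1/2$. ∎

### Two Auxiliary Lemmas

Let $Q=N(0,I)$.

**Lemma 4.** *Let $\Delta$ be symmetric, with $\mathrm{tr}\,\Delta=0$ and $\|\Delta\|_F\le1/10$. The density $\mathcal L_\Delta$ of $N(0,(I+\Delta)^{-1})$ with respect to $Q$ satisfies*
$$\big\|\mathcal L_\Delta-1+\tfrac12y^t\Delta y\big\|_{L^2(Q)}=O(\|\Delta\|_F^2),\qquad\tfrac12(\mathcal L_\Delta+\mathcal L_{-\Delta})\ge\tfrac12 .$$

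*Proof.* Let $Y=\log\mathcal L_\Delta=-\frac12y^t\Delta y+\frac12\log\det(I+\Delta)$, and note that $|\log\det(I+\Delta)|\le\|\Delta\|_F^2$. Standard bounds for Gaussian quadratic forms give $\|Y\|_8=O(\|\Delta\|_F)$ and $\mathbb E_Qe^{4|Y|}=O(1)$. The first claim follows from $|e^Y-1-Y|\le Y^2e^{|Y|}$ and Hölder's inequality. The second follows from $\cosh\ge1$. ∎

Now draw $G$ by keeping the registers in place and giving each an independent uniform sign and type-preserving permutation of positions. Let $\bar P$ be the average of the laws $P_G^*$.

**Lemma 5.** *Let $n\ge s^{C_1}$ and $\varsigma=81\ell^3\Lambda\eta^2$. For large $k$ and every bounded $g$,*
$$\big\|\mathbb E_{P_G^*}g-\mathbb E_{\bar P}g\big\|_\ell^2\le\varsigma\,\mathrm{Var}_{\bar P}\,g,$$
*where the norm is taken over $G$.*

*Proof.* Algorithm 1 and the law of the unused registers do not depend on $G$. We may therefore replace $g$ by its conditional expectation given the blocks of $y$, which does not increase its variance. Given $G$, the blocks are independent, and their parameters $\theta_1,\dots,\theta_B$ are i.i.d.

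*One block.* Let $Q_\theta=N(0,(I+\eta E_\theta)^{-1})$ be the law of a block and $\bar Q$ its average. We have $\|E_\theta\|_F^2=2s^2b^{6k}\le2s^5$. Lemma 4 gives
$$\mathbb E_{Q_\theta}g-\mathbb E_Qg=\eta\langle A,E_\theta\rangle+O(\eta^2s^5)\|g\|_{L^2(Q)},$$
where $A=-\frac12\mathbb E_Q[g\,(yy^t-I)]$ satisfies $\|A\|_F\le\|g\|_{L^2(Q)}$.

Write $\langle A,E_\theta\rangle=2\sum_{i,j}\sigma_i\sigma_j\langle A_{ij},\mathbf T_{ij}\rangle$, summing over left $i$ and right $j$. Each $\mathbf T_{ij}$ is distributed as $\mathbf T$, and the signs $\sigma$ are independent of all the permutations. For a quadratic polynomial in independent signs, the $\ell$-norm is at most $\ell-1$ times the $2$-norm [22, Theorem 9.21]. Apply this given the permutations, and then use the triangle inequality in $L^{\ell/2}$ and Lemma 2:
$$\|\langle A,E_\theta\rangle\|_\ell\le2\ell\Big(\sum_{i,j}\|\langle A_{ij},\mathbf T_{ij}\rangle\|_\ell^2\Big)^{1/2}\le2\ell\sqrt\Lambda\,\|A\|_F .$$

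By (10), $\|\mathbb E_{Q_\theta}g-\mathbb E_Qg\|_\ell\le3\ell\sqrt\Lambda\,\eta\|g\|_{L^2(Q)}$. Centering at the mean over $\theta$ at most doubles the left side. Since $E_\theta$ and $-E_\theta$ have the same law, Lemma 4 gives $Q\le2\bar Q$. Applying the bound to $g-\mathbb E_{\bar Q}g$ yields
$$\|\mathbb E_{Q_\theta}g-\mathbb E_{\bar Q}g\|_\ell^2\le(\varsigma/\ell)\,\mathrm{Var}_{\bar Q}\,g. \tag{17}$$

*Many blocks.* We induct on the number of blocks, as in the tensorization of hypercontractivity. We use the inequality [23, Proposition 2.1]
$$\|X+Y\|_\ell^2\le\|X\|_\ell^2+(\ell-1)\|Y\|_\ell^2\quad\text{if }\mathbb E[Y\mid X]=0. \tag{18}$$

Assume $\mathbb E_{\bar P}g=0$. Write $g=g_0+g_1$, where $g_0$ is the average of $g$ over the last block $y_B\sim\bar Q$. Let $\psi(y_B)$ be the expectation of $g_1$ over the other blocks under $\theta_1,\dots,\theta_{B-1}$. For fixed $y_B$, the induction hypothesis, (18) and $\ell\varsigma\le1$ give
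$$\|\psi(y_B)\|_\ell^2\le\mathbb E_{\bar P}[g_1^2\mid y_B].$$

The function $\psi$ has mean zero under $\bar Q$. So (17), applied given $\theta_1,\dots,\theta_{B-1}$, and Minkowski's inequality give
$$\|\mathbb E_{P_G^*}g_1\|_\ell^2\le\frac\varsigma\ell\int\|\psi(y_B)\|_\ell^2\,d\bar Q(y_B)\le\frac\varsigma\ell\,\mathbb E_{\bar P}g_1^2 .$$

Finally, $\mathbb E_{P_G^*}g_1$ has mean zero given $\theta_1,\dots,\theta_{B-1}$. By (18) and the induction hypothesis,
$$\|\mathbb E_{P_G^*}g\|_\ell^2\le\varsigma\big(\mathbb E_{\bar P}g_0^2+\mathbb E_{\bar P}g_1^2\big)=\varsigma\,\mathbb E_{\bar P}g^2.\qquad∎$$

### Proof of Theorem 2

*Parameters.* Let $C_0=\max\{2,C_1\}$. In case (a) take $\beta=1$. In case (b) take $\beta=\lceil C_0\rceil$. Put $c=1/(2\beta+8)$, which equals $0.1$ in case (a) and defines $c_0$ in case (b). In case (b) we may assume $n=\lfloor p^{1+c_0}\rfloor$, because a more accurate oracle is also valid.

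Choose $\epsilon$ with
$$(1+2\epsilon)(1+c)<1+\frac{0.51}{\beta+4},$$
and let $k$ be the largest integer with $N^{1+2\epsilon}\le p$. Then $N\asymp p^{1/(1+2\epsilon)}$, and $n\ge s^{C_1}$ in both cases. By (9),
$$p^{1+c}/n=o(\eta^2\|E\|_F^2). \tag{19}$$

Apply Theorem 1 to the matrix $V$ of Lemma 3, with $\delta=n^{-2}p^{-C}$. For large $p$ we have $p_0\le p$, and we pad with independent standard normal variables. Then $P_G\in\mathcal C(p,d,p^{A'})$, where $d$ is the larger of the two in-degrees obtained, and $\mathrm{TV}(P_G,P_G^*)\le n^{-2}$.

*The oracle.* Draw $G$ as in Lemma 5. For a query $g$, put $\mu=\mathbb E_{P_G}g$ and $\bar\mu=\mathbb E_{\bar P}g$. By Lemma 5 and Markov's inequality,
$$u:=|\mu-\bar\mu|\le\tfrac14\sqrt{\bar\mu(1-\bar\mu)/n}+\tfrac1{4n}, \tag{20}$$
except with probability at most
$$(16n\varsigma)^{\ell/2}=(1296\,\ell^3\Lambda2^{-k})^{\ell/2}\le2^{-k\ell/4}.$$

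Since $\bar\mu(1-\bar\mu)\le\mu(1-\mu)+u$, (20) implies
$$4u\le\sqrt{\mu(1-\mu)/n}+\sqrt{u/n}+1/n.$$
If $u$ exceeded the tolerance of $\mathrm{VSTAT}(n)$, each term on the right would be less than $u$, which is impossible. Hence $\bar\mu$ is a valid answer whenever (20) holds.

Let the oracle return $\bar\mu$ when it is valid, and $\mu$ otherwise. As $k\ell=\Theta(\log p\log\log p)$, we can choose $c_1$ so that there are at most $2^{k\ell/8}$ queries. Fix the algorithm's random choices, and let $\hat P_0$ be its output when every answer is $\bar\mu$. This distribution does not depend on $G$. By a union bound, the actual output is $\hat P_0$ with probability $1-o(1)$.

*Separation.* Let $G'$ be an independent copy of $G$. By Lemma 2,
$$\mathbb E|\langle E_G,E_{G'}\rangle|\le2Bs^2\Lambda=o(\|E\|_F^2).$$
So $\|E_G-E_{G'}\|_F\ge\|E\|_F$ with probability $1-o(1)$. Since $E$ is block diagonal, (10) gives $\eta\|E\|=o(1)$. On this event, (1) applied to the marginal law of $y$ gives
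$$\mathrm{TV}(P_G,P_{G'})\ge\tfrac1{100}\min\{1,\tfrac12\eta\|E\|_F\}-2n^{-2}.$$

By (19), this is more than twice the claimed TV radius. The probability that $\hat P_0$ is within that radius of both $P_G$ and $P_{G'}$ is therefore $o(1)$. By independence, the probability that it is within that radius of $P_G$ is also $o(1)$. Averaging over the algorithm's random choices, some fixed $G$ satisfies the theorem. ∎

### Proof of Theorem 3

**(i):** Let $\phi_\theta=\mathcal L_{\eta E_\theta}-1$, and let $\chi=\mathbb E_Q[\phi_\theta\phi_{\theta'}]$ for independent $\theta,\theta'$. As in [20], expand the likelihood ratio $\mathbb E_\theta\prod_{t\le2n}(1+\phi_\theta(y^{(t)}))$ over subsets of the observations. The terms are mutually orthogonal, and those involving more than $\ell$ observations are orthogonal to $g$. By Cauchy–Schwarz,
$$(\mathbb E_{H_1}g-\mathbb E_{H_0}g)^2\le\mathrm{Var}_{H_0}g\,\sum_{j=1}^\ell\binom{2n}j\mathbb E\chi^j\le\mathrm{Var}_{H_0}g\,\sum_{j=1}^\ell(2n\|\chi\|_\ell)^j .$$

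By Lemma 4 and (10), $\chi=\frac12\eta^2\langle E_\theta,E_{\theta'}\rangle+o(\eta^2)$ uniformly. Let $Y$ and $Y'$ count the left and right registers shared by the two blocks. They are independent and hypergeometric. As $(B+1)s\ge s^2$, their factorial moments are at most one, so their $\ell$-norms are at most $\ell$. Conditioning on the registers and using Lemma 2,
$$\|\langle E_\theta,E_{\theta'}\rangle\|_\ell\le2\Lambda\|YY'\|_\ell\le2\Lambda\ell^2.$$
Thus $n\|\chi\|_\ell=O(2^{-k}\Lambda\ell^2)=o(1)$.

**(ii):** Take the first $n$ observations. Append $B-1$ independently generated random blocks on new registers. Relabel the left registers uniformly at random, and likewise the right ones. Rescale by $\sqrt{4/5}$, apply Algorithm 1 to each observation, pad to dimension $p$, and run the estimator.

Let $\hat\Sigma_{ij}$ be the resulting estimate of the cross-covariance of registers $i$ and $j$ of $y$. For each left–right pair of original registers with $\hat\Sigma_{ij}\ne0$, use the other $n$ observations to compute
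$$S_{ij}=\frac1n\sum_{t>n}\frac{(y_i^{(t)})^t\,\hat\Sigma_{ij}\,y_j^{(t)}}{\|\hat\Sigma_{ij}\|_F}.$$
Reject $H_0$ if some $S_{ij}$ exceeds $\eta b^{3k}/2$.

Given $\hat\Sigma$ and the true law, Bernstein's inequality puts every $S_{ij}$ within $O(\log p/\sqrt n)=o(\eta b^{3k})$ of its mean, with probability $1-o(1)$. Under $H_0$ all the means are zero, so the type I error is $o(1)$.

Under $H_1$, the estimator receives $n$ observations from some $P_G^*$. Their joint law is within $1/n$ in TV of that of $n$ observations from $P_G$. So the estimator succeeds with probability at least $0.9-o(1)$. On that event, (1) and (19) give
$$\sum\|\hat\Sigma_{ij}-\Sigma_{ij}\|_F^2=o(\eta^2Bs^2b^{6k}),$$
where the sum is over the $Bs^2$ left–right pairs inside blocks.

By exchangeability, the original block is uniform among the $B$ blocks given $E_G$ and $\hat\Sigma$. By Markov's inequality, except with probability $o(1)$ it contains a pair with $\|\hat\Sigma_{ij}-\Sigma_{ij}\|_F=o(\eta b^{3k})$. By (10), $\|\Sigma_{ij}+\eta(E_G)_{ij}\|_F=o(\eta)$ for this pair. Its statistic therefore has mean $(1+o(1))\eta b^{3k}$, and the test rejects. ∎

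## References

[1] A. Dallakyan and M. Pourahmadi, "Learning Bayesian networks through Birkhoff polytope: A relaxation method," arXiv:2107.01658, 2021.

[2] M. Teyssier and D. Koller, "Ordering-based search: A simple and effective algorithm for learning Bayesian networks," *UAI*, 2005.

[3] Q. Ye, A. A. Amini, and Q. Zhou, "Optimizing regularized Cholesky score for order-based learning of Bayesian networks," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2021.

[4] S. Oh, S.-Y. Oh, and G. Park, "Relaxed sparsest-permutation formulation for causal discovery at scale," arXiv:2605.05568, 2026.

[5] S. van de Geer and P. Bühlmann, "$\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs," *Ann. Statist.*, 2013.

[6] D. M. Chickering, D. Heckerman, and C. Meek, "Large-sample learning of Bayesian networks is NP-hard," *J. Mach. Learn. Res.*, 2004.

[7] A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis, "Learnability of parameter-bounded Bayes nets," arXiv:2407.00927, 2024.

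[8] A. Bhattacharyya, D. Choo, R. Gajjala, S. Gayen, and Y. Wang, "Learning sparse fixed-structure Gaussian Bayesian networks," arXiv:2107.10450, 2021.

[9] Y. Wang, M. Gao, W. M. Tai, B. Aragam, and A. Bhattacharyya, "Optimal estimation of Gaussian (poly)trees," arXiv:2402.06380, 2024.

[10] M. Gao, W. M. Tai, and B. Aragam, "Optimal estimation of Gaussian DAG models," arXiv:2201.10548, 2022.

[11] C. Daskalakis, V. Kandiros, and R. Yao, "Learning Gaussian DAG models without condition number bounds," arXiv:2511.06164, 2025.

[12] A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu, "Sparse permutation invariant covariance estimation," *Electron. J. Stat.*, 2008.

[13] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, 2017.

[14] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," *NeurIPS*, 2023.

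[15] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[16] G. Papandreou and A. Yuille, "Gaussian sampling by local perturbations," *NIPS*, 2010.

[17] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions," *J. Symbolic Comput.*, 1990.

[18] L. Devroye, A. Mehrabian, and T. Reddad, "The total variation distance between high-dimensional Gaussians with the same mean," arXiv:1810.08693, 2018.

[19] R. Dudeja and D. Hsu, "Statistical query lower bounds for tensor PCA," *J. Mach. Learn. Res.*, 2021.

[20] M. Brennan, G. Bresler, S. Hopkins, J. Li, and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," *COLT*, 2021.

[21] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[22] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

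[23] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, 2009.
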